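# Exact minimax risk in multiple regression with structural changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the price of unknown change-points in the estimation of regression coefficients. With $q$ coefficients and $m$ known change-points, the minimax quadratic risk is $(m+1)q$. For a Gaussian sample of length $T$ and $q\ge C_m\log T$, we construct a shrinkage estimator whose risk is below $(m+1)q+2m$ for all break dates and sizes. If also $q=o(\sqrt T)$, this value is the minimax risk up to an additive $o(1)$. For one change-point, we study the limit experiment in which the logit of the break fraction ranges over an interval of length $L$. The minimax risk is exactly $2q+2$ below a critical length $L^*(q)$, and is larger above it. We prove that $L^*(q)>0$ if and only if $q\ge6$, and that $\log L^*(q)\sim(1-\log2)q/2$. This gives a sharp transition at $q=2\log\log T/(1-\log 2)$ in finite samples.

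## 1. Introduction

In this paper, we ask how well the coefficients of a regression can be estimated when they change at unknown dates. The target is the whole path of the coefficients, and the breaks may be of any size.

Our starting point is the work of Chen and Nkurunziza [4], who showed that Stein rules improve on least squares in this model. Their asymptotic risks are those of a model with known dates. They therefore do not measure the cost of estimating the dates, and they do not identify an optimal method. That paper also leaves open what Stein's unbiased risk estimate could add. Another form of shrinkage, averaging over the presence of a break, is studied by Hansen [11].

Two kinds of optimality results are available. The first kind is local: the breaks are assumed strong, and Bayes estimators are asymptotically efficient. We refer to Ibragimov and Has'minskii [13], Rubin and Song [18], Enikeeva [7] and Grønneberg et al. [10]. The second kind is uniform, but describes the order of the risk. For a scalar mean, the minimax risk has order $\log\log T$ with one break and $\log T$ with a fixed larger number (Gao et al. [8], Theorem 4.1 of the arXiv version). Multivariate rates for testing and estimation appear in Liu et al. [15] and Maeng et al. [16]. We know of no earlier determination of the minimax risk itself, exactly or up to an additive $o(1)$, when both dates and sizes are unknown.

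We obtain two such results. First, for any number of breaks and $q\ge C_m\log T$, each unknown date costs at most two parameters, and the number two is sharp (Theorem 4.1). The logarithmic cost of searching for the breaks is paid in full by the Stein effect.

Second, for one break, we find when this happens (Theorem 4.2). At a break of standardized size $r$, uncertainty about the date adds $2+(2q+4)/r^2$ to the risk, to second order. Shrinkage can recover $(q-2)^2/r^2$ and no more. The critical dimension is thus six, rather than Stein's three.

Several ideas are borrowed. The harmonic prior is due to Stein [19]. Mixtures of shrinkage rules and of projections go back to George [9] and Leung and Barron [14]. Lemma 3.2 is a Brownian analogue of the dilation argument of Hartigan [12]. Second-order lower bounds through the Fisher information of the prior follow Brown [3] and Bickel [2].

Section 2 describes the models, and Section 3 gives three preliminary lemmas. Section 4 introduces the estimators and states the main results. Section 5 concludes, and the proofs are in the Appendix.

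## 2. Statistical model and assumptions

### 2.1. The finite-sample model

At each date $t=1,\dots,T$, we observe a vector $Y_t=X_t\delta_t+u_t$. Here $\delta_t\in\mathbb R^q$, the matrix $X_t'X_t=\Gamma$ is positive definite, and the $u_t$ are independent $\mathcal N(0,\sigma^2I)$ with $\sigma$ known. The sufficient statistics $y_t=\sigma^{-1}\Gamma^{-1/2}X_t'Y_t$ satisfy
$$y_t=\mu_t+\xi_t,\qquad \mu_t=\sigma^{-1}\Gamma^{1/2}\delta_t,\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,I_q).\tag{2.1}$$
Let $\Theta_m$ be the set of sequences $\mu$ with at most $m$ changes. No minimal size or spacing is imposed. The loss $\|\hat\mu-\mu\|^2=\sum_t|\hat\mu_t-\mu_t|^2$ is the standardized prediction loss, and
$$R_T(q,m)=\inf_{\hat\mu}\sup_{\mu\in\Theta_m}\mathrm E\|\hat\mu-\mu\|^2 .$$

### 2.2. The limit model with one change-point

We observe the $\mathbb R^q$-valued process
$$dY(x)=f(x)\,dx+dB(x),\quad 0\le x\le1,\qquad f=a_1\mathbf 1_{[0,\lambda]}+a_2\mathbf 1_{(\lambda,1]},\tag{2.2}$$
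where $B$ is a standard Brownian motion. The levels $a_1,a_2$ are arbitrary. The date $s=\log\{\lambda/(1-\lambda)\}$ lies in a compact interval $I$ of length $L>0$. The loss is $\int_0^1|\hat f-f|^2$.

This is the usual limit of a time series regression $y_t=z_t'\delta_t+u_t$ with a break of order $T^{-1/2}$ (see Elliott and Müller [6]). Indeed, suppose that $T^{-1}\sum_{t\le Tx}z_tz_t'\to x\Gamma$ uniformly and that $T^{-1/2}\sum_{t\le Tx}z_tu_t\Rightarrow\Omega^{1/2}B(x)$. If $\delta_t=\delta^0+T^{-1/2}\Gamma^{-1}\Omega^{1/2}f(t/T)$, then the partial sums of $(T\Omega)^{-1/2}z_t(y_t-z_t'\delta^0)$ converge weakly to $Y$.

Put $e_s=(\mathbf 1_{[0,\lambda]}-\lambda)/\sqrt{\lambda(1-\lambda)}$ and $K(s)=e^{-|s|/2}$, so that $\int e_se_{s'}=K(s-s')$. If $s_0$ is the true date, then $f=\bar f+ve_{s_0}$ with $\bar f,v\in\mathbb R^q$. We call $r=|v|$ the size of the break. The process $Z(s)=\int e_s\,dY$ is Gaussian, with mean $vK(s-s_0)$ and covariance $K(s-s')I_q$. It is independent of $Y(1)\sim\mathcal N(\bar f,I_q)$.

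By stationarity, the minimax risk depends on $I$ only through $L$. We denote it by $R(q,L)$. The *reduced problem* is the estimation of $ve_{s_0}$ from $Z$. Its upper bounds and Bayes lower bounds pass to (2.2) after adding $q$: estimate $\bar f$ by $Y(1)$, or give it an independent diffuse normal prior.

## 3. Some identities for the posterior distribution

Let $W$ be a two-sided real Brownian motion, and let $\Lambda(u)=W(u)-|u|/2$. Write $\langle\cdot\rangle_\infty$ for the average under the density proportional to $e^{\Lambda(u)}$, with $u,u'$ denoting independent draws. Let $g_u=\mathbf 1_{(-\infty,u]}-\mathbf 1_{(-\infty,0]}\in L^2(\mathbb R)$. Throughout, Var and Cov refer to such posterior averages.

**Lemma 3.1.**

(a) $\mathrm E\langle|u|\rangle_\infty=\mathrm E\langle|u-u'|\rangle_\infty=4$, $\ \mathrm E\langle\Lambda\rangle_\infty=0$ and $\mathrm E\|\langle g_u\rangle_\infty\|^2=2$.

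(b) $\mathrm E\operatorname{Cov}(\Lambda,\Lambda-|u|/2)=2$, $\ \mathrm E(\langle\Lambda\rangle_\infty^2+\langle u\rangle_\infty^2/4)=6$ and $\mathrm E\langle\Lambda^2+u^2/4\rangle_\infty=12$.

(c) If the average is taken over a grid $a\mathbb Z$, $a>0$, then $\mathrm E\|\langle g_u\rangle_{\rm grid}\|^2\le2$.

Next, consider a prior $\pi(dv)h(s)\,ds$ in the reduced problem. Put
$$M(x)=\int e^{x\cdot v-|v|^2/2}\pi(dv),\qquad b=\nabla\log M,\qquad b_s=b(Z(s)).$$
The posterior density of the date is $w(s)\propto M(Z(s))h(s)$. We write $\langle\cdot\rangle$ for its average, so that the Bayes estimator is $\langle b_se_s\rangle$.

Define $\varphi_s=2^{-1/2}K(\cdot-s)\in L^2(\mathbb R)$. Then
$$\int\varphi_s\varphi_{s'}=\rho(s-s'),\qquad\rho(s)=(1+|s|/2)K(s).$$
Unlike $e_s$, the curve $\varphi_s$ is differentiable. We have $\varphi_0'\perp\varphi_0$, $\|\varphi_0'\|^2=1/4$ and $\|\varphi_s-\varphi_0-s\varphi_0'\|=O(|s|^{3/2})$. The next identity shows that, under a uniform prior on the date, the roughness of $e_s$ costs at most two units of risk at every break size.

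**Lemma 3.2.** Let $I=[s_-,s_+]$. Let $\pi$ be a compactly supported probability measure, or $\pi(dv)\propto|v|^{2-q}dv$ with $q\ge3$. Let $h$ be constant or proportional to $1-\cos\{2\pi(s-s_-)/L\}$. Then, for every $v$ and every $s_0\in I$,
$$\begin{aligned}\mathrm E\|\langle b_se_s\rangle-ve_{s_0}\|^2={}&\mathrm E\|\langle b_s\varphi_s\rangle-v\varphi_{s_0}\|^2+2+2\mathrm E\langle(s-s_0)h'(s)/h(s)\rangle\\&-2(s_+-s_0)\mathrm Ew(s_+)-2(s_0-s_-)\mathrm Ew(s_-).\end{aligned}$$

**Lemma 3.3.** Let $k=q-2\ge1$, let $h$ be constant, and let $\pi(dv)\propto|v|^{-k}dv$, normalized by $M(0)=1$. Then
$$M(x)=\frac k2\int_0^1t^{k/2-1}e^{(1-t)|x|^2/2}dt,\qquad b(x)=x-\Big(1-\frac1{M(x)}\Big)\frac{kx}{|x|^2}.\tag{3.1}$$
Moreover, $\mathcal LM=M$, where $\mathcal L=\frac12(\operatorname{div}\nabla-x\cdot\nabla)$, and
$$\mathrm E\|\langle b_se_s\rangle-ve_{s_0}\|^2<r^2+4.\tag{3.2}$$

## 4. Shrinkage estimators and related minimax properties

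We begin with model (2.1). Let $\tau=(\tau_1<\dots<\tau_m)$ be dates in $\{1,\dots,T-1\}$. Let $P_\tau$ be the orthogonal projection on the sequences that are constant on each segment of $\tau$. The projection $Q_{\tau j}=P_\tau-P_{\tau\setminus\tau_j}$ has rank $q$. The vector $Q_{\tau j}y$ is the difference between the unrestricted fit and the fit with no break at $\tau_j$. Define
$$\hat\mu^s=\sum_\tau w_\tau(P_\tau y-S_\tau),\qquad S_\tau=\frac qm\sum_{j=1}^m\frac{Q_{\tau j}y}{q+\|Q_{\tau j}y\|^2},$$
where the weights $w_\tau\propto\exp(\|P_\tau y\|^2/2)$ sum to one. Let $\Delta(\mu)$ be the squared distance from $\mu$ to $\Theta_{m-1}$.

**Theorem 4.1.** For every $m\ge1$, there are constants $C_m,c_m>0$ with the following properties.

(i) If $T>m$ and $q\ge C_m\log T$, then for all $\mu\in\Theta_m$,
$$\mathrm E\|\hat\mu^s-\mu\|^2\le(m+1)q+2m-\frac{c_mq^2}{q+\Delta(\mu)}.$$

(ii) If $T\to\infty$ and $q=o(\sqrt T)$, then $R_T(q,m)\ge(m+1)q+2m-o(1)$.

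When both conditions hold, therefore, $R_T(q,m)=(m+1)q+2m-o(1)$.

For $m\ge2$, the order $\log T$ in (i) cannot be lowered, since $R_T(q,m)\ge R_T(1,2)\ge c\log T$ by [8].

We now turn to model (2.2). With the prior of Lemma 3.3, put $\hat f^H=Y(1)+\langle b_se_s\rangle$. The risk $R(q,L)$ is nondecreasing in $L$. Set
$$L^*(q)=\sup\{L>0:R(q,L)=2q+2\},\qquad c_*=\frac{1-\log2}2,$$
with $\sup\emptyset=0$.

**Theorem 4.2.**

(i) $R(q,L)\ge2q+2$ for all $q\ge1$ and $L>0$, and $L^*(q)<\infty$.

(ii) $L^*(q)>0$ if and only if $q\ge6$.

(iii) Let $0<\eta<c_*$. If $q\ge q_0(\eta)$ and $1\le L\le e^{(c_*-\eta)q}$, then the risk of $\hat f^H$ is less than $2q+2$ at every parameter value. In particular, $\hat f^H$ is exactly minimax. Moreover, $q^{-1}\log L^*(q)\to c_*$.

(iv) Fix any $L$, and restrict the parameter to $r\ge r_1$. If $q\ge6$, the minimax risk equals $2q+2$ for all large $r_1$. If $q\le5$, it exceeds $2q+2$ for every $r_1$.

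**Corollary 4.1.** Fix $\eta>0$, and note that $1/c_*\approx6.518$.

(i) If $T\ge T_0(\eta)$ and $q\ge(1/c_*+\eta)\log\log T$, then $R_T(q,1)\le2q+2$. If also $q=o(\sqrt T)$, then $R_T(q,1)-2q\to2$.

(ii) If $T\to\infty$ and $q\le(1/c_*-\eta)\log\log T$, then $R_T(q,1)-2q\to\infty$.

**Remark 4.1.** Least squares does not attain the value $2q+2$. For an interior date and $r\to\infty$, its rescaled dating error converges in law to $\arg\max\Lambda$ (see [1, 13]). This variable has mean absolute value $3$, which is the count of three parameters per change-point in Ninomiya [17]. By Fatou's lemma, the maximal risk of least squares in (2.2) is at least $2q+3$. The Stein rules of [4] for the restriction $a_1=a_2$ differ from least squares by $O_P(1/r)$, so the same bound applies to them.

## 5. Conclusion

When enough coefficients change together, an unknown change-point costs two parameters in the minimax sense, and shrinkage estimators attain this value. For one change-point, we found the critical dimension and the exponential growth rate of the critical window.

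Our finite-sample results assume Gaussian errors with known variance. The proofs do not give useful numerical values for $C_m$ or $q_0(\eta)$, nor for $L^*(q)$ at a given small $q$. The best constant $C_m$ for $m\ge2$ remains open.

## Appendix A. Proofs of the preliminary lemmas

**Proof of Lemma 3.1.** The variable $\Xi=1+\sup_u(|W(u)|-|u|/8)$ has an exponential tail. Comparison with the mass of $[-1,1]$ gives, on the line and on every grid,
$$\langle\mathbf 1\{|u|>x\}\rangle\le Ce^{2\Xi-x/8}.\tag{A.1}$$
A similar bound holds after small changes of the drift and scale. This justifies the differentiations below.

Let $\Lambda^u=\Lambda(u+\cdot)-\Lambda(u)$. By the Cameron–Martin formula, its law has density $e^{\Lambda(-u)}$ with respect to the law of $\Lambda$. Also, $e^{\Lambda(u)}/\int e^\Lambda=1/\int e^{\Lambda^u}$. Integration in $u$ gives, for every nonnegative functional $G$,
$$\mathrm E\langle G(\Lambda^u)\rangle_\infty=\mathrm EG(\Lambda).\tag{A.2}$$
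The same proof works on a grid. Taking $G=\langle|u|\rangle_\infty$, $\langle u\rangle_\infty^2$ and $\langle\Lambda\rangle_\infty^2$, we get
$$\mathrm E\langle|u-u'|\rangle_\infty=\mathrm E\langle|u|\rangle_\infty,\quad\mathrm E\operatorname{Var}u=\mathrm E\langle u\rangle_\infty^2,\quad\mathrm E\operatorname{Var}\Lambda=\mathrm E\langle\Lambda\rangle_\infty^2.$$

Dufresne's identity [5] states that $\int_0^\infty e^{\sigma W(u)-au/2}du$ has the law of $2/(\sigma^2\gamma)$, where $\gamma$ is a standard gamma variable of shape $a/\sigma^2$. Use drifts $a_\pm$ on the two half-lines, and put $\nu_\pm=a_\pm/\sigma^2$. With $\psi$ the digamma function,
$$\mathrm E\log\int e^{\sigma W(u)-a_\pm|u|/2}du=\log(2/\sigma^2)+\psi(\nu_++\nu_-)-\psi(\nu_+)-\psi(\nu_-).$$
We differentiate at $\sigma=a_\pm=1$, using $\psi(1+x)=\psi(x)+1/x$ and $\psi''(1)=-2\zeta(3)$. First derivatives give $\mathrm E\langle|u|\rangle_\infty=4$ and $\mathrm E\langle\Lambda\rangle_\infty=0$. Second derivatives give
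$$\mathrm E\operatorname{Var}\Lambda=6-4\zeta(3),\quad\mathrm E\operatorname{Var}u=16\zeta(3),\quad\mathrm E\operatorname{Cov}(\Lambda,|u|/2)=4-4\zeta(3).$$
The middle value is that of [18]. Since $\|\langle g_u\rangle\|^2=\langle|u|\rangle-\frac12\langle|u-u'|\rangle$, parts (a) and (b) follow.

For (c), apply the grid version of (A.2) twice:
$$2=\mathrm E\big\langle\|g_u-\langle g\rangle_\infty\|^2\big\rangle_{\rm grid}\ge\mathrm E\big\langle\|g_u-\langle g\rangle_{\rm grid}\|^2\big\rangle_{\rm grid}=\mathrm E\|\langle g\rangle_{\rm grid}\|^2.\qquad\square$$

**Proof of Lemma 3.2.** Take $s_0=0$. We differentiate $F(c)=\mathrm E\log\int_IM(Z(cs))h(s)\,ds$ at $c=1$ in two ways.

First, the substitution $s\mapsto s/c$ gives
$$F'(1)=-1-\mathrm E\langle sh'/h\rangle+s_+\mathrm Ew(s_+)-s_-\mathrm Ew(s_-).$$
To justify this, note that the $1/4$-Hölder constant of $\log M(Z(\cdot))$ on a compact interval has all moments. The ratio $\sup_IM(Z(cs))/\int_IM(Z(cs))h(s)ds$ is bounded by a polynomial in that constant, uniformly for $c$ near one. A constant multiple of this ratio dominates the derivative.

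Second, let a Gaussian vector have mean $m_c$ and covariance $\Sigma_c$. The Gaussian interpolation formula reads
$$\tfrac d{dc}\mathrm EG=\dot m_c\cdot\mathrm E\nabla G+\tfrac12\operatorname{tr}(\dot\Sigma_c\,\mathrm E\nabla^2G).$$
Apply it, integrated in $c$, to Riemann sums. We may pass to the limit because $\log M$ and $b$ grow at most polynomially. The derivative of $K(cs)$ at $c=1$ is $(K-\rho)(s)$, which vanishes at $s=0$. Hence
$$F'(1)=\mathrm E\langle(K-\rho)(s)\,v\cdot b_s\rangle-\tfrac12\mathrm E\langle(K-\rho)(s-s')\,b_s\cdot b_{s'}\rangle.$$
On expanding the two squared norms in the lemma, we see that their expectations differ by $-2F'(1)$. $\square$

**Proof of Lemma 3.3.** The density $|v|^{-k}$ is proportional to the integral over $a>0$ of the $\mathcal N(0,aI)$ densities. This gives the formula for $M$, and an integration by parts gives that for $b$. Thus $M(x)={}_1F_1(1;q/2;|x|^2/2)$, and Kummer's equation is $\mathcal LM=M$.

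Let $\delta=\langle b_se_s\rangle$ and $s_0=0$. Gaussian integration by parts and $\mathcal LM=M$ give
$$\mathrm E\langle(Z(s)-vK(s))\cdot b_s\rangle=\mathrm E\langle2+Z(s)\cdot b_s\rangle-\mathrm E\|\delta\|^2.$$
Hence $\mathrm E\langle K(s)v\cdot b_s\rangle=\mathrm E\|\delta\|^2-2$, and the risk equals $r^2+4-\mathrm E\|\delta\|^2$. $\square$

## Appendix B. Proofs for one change-point

We work in the reduced problem, where the target value is $q+2$. Unless stated otherwise, $s_0=0$. Put $z=Z(0)$ and $\Delta_s=Z(s)-z$.

On each side of zero, $Z$ is the diffusion with generator $\mathcal L$ started at $z$. It is driven by a two-sided Brownian motion $\tilde B$ independent of $z$. Thus $Z(s)=K(s)z+V(s)$, where $V$ is independent of $z$ and $|V(s)|\le2\sup_{|t|\le|s|}|\tilde B(t)|$. We set $u=r^2s$ and $\mathbf W(u)=r\tilde B(u/r^2)$.

### B.1. Localization and the upper bound for large q

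Use the prior of Lemma 3.3. Fix $\eta\in(0,c_*)$ and assume that
$$r^2\ge k,\qquad1\le L\le e^{(c_*-\eta)r^2},\qquad r\ge r_0(\eta).\tag{B.1}$$
In particular, $q\le3r^2$. Constants in this subsection depend only on $\eta$ and on the order of a moment.

For a function $X$ of the data and of posterior draws, $X=O_*(x)$ means that every moment $\mathrm E\langle|X/x|^j\rangle$ is bounded. We write $O(t^{-\infty})$ for a quantity that is $O(t^{-j})$ for every $j$.

**Lemma B.1.** Under (B.1), $|s|\wedge1=O_*(r^{-2})$ and $\Delta_s=O_*(\sqrt q/r)$.

**Proof.** Let $\alpha=\eta/4$, and fix $\theta\in(0,1)$ with $\theta(c_*-\alpha)\ge c_*-\eta/2$. The event
$$\mathcal A=\{k+(1-\alpha)r^2\le|z|^2\le9r^2\}$$
has probability at least $1-Ce^{-cr^2}$. Let $M_1$ be the value of $M$ on the sphere $|x|^2=k+\alpha r^2$. By (3.1), the derivative of $\log M$ in $|x|^2$ is at least $(1-k/|x|^2)/2$. Since $k\le r^2$, we have on $\mathcal A$
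$$\log\frac{M(z)}{M_1}\ge\frac{r^2}2\int_\alpha^{1-\alpha}\frac t{1+t}\,dt\ge(c_*-\alpha)r^2.$$

Outside that sphere, $|b|^2\ge\alpha^2r^2/2$. Therefore, with $\kappa=cr^2\ge1$,
$$\mathcal LM^\theta=\theta M^\theta\{1-(1-\theta)|b|^2/2\}\le-\kappa M^\theta+(\kappa+1)M_1^\theta.$$
Itô's formula, localization and Fatou's lemma give, on $\mathcal A$,
$$\mathrm E[M(Z(s))^\theta\mid z]\le M(z)^\theta\{e^{-\kappa|s|}+2e^{-(c_*-\eta/2)r^2}\}.\tag{B.2}$$

For an integer $t\in[0,r^2]$, let
$$J_t=\frac{r^2}{M(z)}\int_{I\cap\{|u|\ge t\}}M(Z(s))\,ds.$$
Cover the domain by at most $Lr^2+2$ blocks of length $r^{-2}$. On each side, $e^{-|s|}M(Z(s))$ is a supermartingale. By Jensen's inequality, the conditional mean of $(r^2\int_{\rm block}M(Z(s))ds)^\theta$ is therefore at most $e$ times the bound (B.2) at the inner end of the block. Subadditivity of $x^\theta$ gives
$$\mathrm E[J_t^\theta;\mathcal A]\le Ce^{-ct}+CLr^2e^{-(c_*-\eta/2)r^2}\le Ce^{-c_1t}.$$

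Next, $I$ contains a block adjacent to zero. On this block,
$$|\log M(Z(s))-\log M(z)|\le|z\cdot\Delta_s|+|\Delta_s|^2/2,$$
and the right side has bounded moments at each $s$. Jensen's inequality shows that the negative part of $\log J_0$ has bounded moments. Consequently,
$$\mathrm E\frac{J_t}{J_0}\le\mathrm P(\mathcal A^c)+\mathrm P(J_0<e^{-c_1t/2})+Ce^{-c_1t/2}=O(t^{-\infty}).$$
As $J_t/J_0$ is the posterior mass of $\{|u|\ge t\}$, the first assertion follows.

Finally, $\sup_Ir|V(s)|/\{1+r^2(|s|\wedge1)\}=O_*(\sqrt q)$. For $|s|\le1$, this follows from $\sup_u|\mathbf W(u)|/(1+|u|)=O_*(\sqrt q)$. For $|s|>1$, Gaussian concentration on unit intervals gives $\sup_I|V|=O_*(\sqrt q+\sqrt{\log(1+L)})=O_*(r)$. The second assertion now follows from $|\Delta_s|\le|z|(|s|\wedge1)+|V(s)|$ and Hölder's inequality. $\square$

Let $N=\mathrm E\|\langle b_s\varphi_s\rangle-v\varphi_0\|^2$. By Lemma 3.2, the risk of $\delta=\langle b_se_s\rangle$ is at most $N+2$.

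Put $n(x)=x-b(x)$. Expand $N$ around $z\varphi_0$, and apply Stein's lemma in $z$ given $V$. The gradient of $\log M(Z(s))$ in $z$ is $K(s)b_s$, so
$$\begin{aligned}N-q={}&-2q\,\mathrm E\langle1-\rho K\rangle-2\mathrm E\langle\rho K\operatorname{div}n(Z(s))\rangle\\&+2\mathrm E\operatorname{tr}\operatorname{Cov}(\rho b_s,Kb_s)+\mathrm E\|\langle b_s\varphi_s\rangle-z\varphi_0\|^2.\end{aligned}\tag{B.3}$$

Let $n_0=kz|z|^{-2}\mathbf 1_{\mathcal A}$. Except with joint probability $O(r^{-\infty})$, the event $\mathcal A$ holds and $|\Delta_s|\le r/100$. In that case, $|Z(s)|^2\ge k+r^2/2$ and $M(Z(s))\ge e^{cr^2}$. On the exceptional event, we use $|n(x)|\le|x|$ and $|\operatorname{div}n(x)|\le q+|x|^2$. Now (3.1) and the identity $\big|x/|x|^2-z/|z|^2\big|=|x-z|/(|x||z|)$ give
$$n(Z(s))=n_0+O_*(q^{3/2}/r^3),\qquad\operatorname{div}n(Z(s))=|n_0|^2+O_*(q^{5/2}/r^4).\tag{B.4}$$

It follows that $\rho b_s$ and $Kb_s$ both equal $z-n_0+O_*(\sqrt q/r)$. Likewise, $b_s\varphi_s=(z-n_0)\varphi_0+O_*(\sqrt q/r)$. The first term of (B.3) is nonpositive, and $|n_0|\le Cq/r$. Hence
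$$N-q\le-\mathrm E|n_0|^2+Cq^{3/2}/r^2\le(-cq^2+Cq^{3/2})/r^2.\tag{B.5}$$

**Proof of the risk bound in Theorem 4.2(iii).** If $r^2\le k$, then (3.2) gives a risk below $k+4=q+2$. If $r^2>k$ and $q$ is large, then (B.1) holds with $\eta/2$ in place of $\eta$, and the right side of (B.5) is negative. $\square$

### B.2. The upper bound for $q\ge6$

Fix $q\ge6$ and $I$, and let $r\to\infty$. The true date is at distance at least one from the ends of $I$. Constants may now depend on $q$ and $I$.

Put $\iota=v/r$ and $W=\iota\cdot\mathbf W$, and let $\mathbf W^\perp=\mathbf W-\iota W$. Define $\Lambda$ from this $W$. Except with probability $O(r^{-\infty})$, both $|z-v|$ and $\sup_{|u|\le r^{1/10}}|\mathbf W(u)|$ are at most $r^{1/10}$. The diffusion equation and (3.1) then give, uniformly on $|u|\le r^{1/10}$,
$$r\Delta_s=\iota\Lambda(u)+\mathbf W^\perp(u)+O(r^{-4/5}),\qquad\log\frac{M(Z(s))}{M(z)}=\Lambda(u)+O(r^{-4/5}).\tag{B.6}$$
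Lemma B.1 and (A.1) control the other values of $u$. Consequently, the posterior average of any polynomial of degree at most two in $u$, $|u|$, $|u-u'|$ and $r\Delta_s$ equals its counterpart under $\langle\cdot\rangle_\infty$, up to $O_*(r^{-1/2})$.

By (B.4), the following hold up to $O_*(r^{-2})$:
$$\rho b_s=z-n_0+\Delta_s,\qquad Kb_s=z-n_0+\Delta_s-\frac{\iota|u|}{2r},$$
$$\langle b_s\varphi_s\rangle-z\varphi_0=\Big(\langle\Delta_s\rangle-\frac{k\iota}r\Big)\varphi_0+\frac{\iota\langle u\rangle}r\varphi_0'.$$
Also, $1-\rho K=|s|/2+O(s^2)$. By Lemma 3.1(a), both $\mathrm E|\langle\mathbf W^\perp\rangle_\infty|^2$ and $\mathrm E\operatorname{tr}\operatorname{Var}\mathbf W^\perp$ equal $2(q-1)$.

Lemma 3.1 now evaluates the four terms of (B.3). After multiplication by $r^2$, and up to $O(r^{-1/2})$, they are
$$-4q,\qquad-2k^2,\qquad4+4(q-1),\qquad k^2+6+2(q-1).$$
Their sum is $2q+4-k^2=-q(q-6)$. Thus
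$$\mathrm E\|\delta-ve_0\|^2\le q+2-\frac{q(q-6)}{r^2}+O(r^{-5/2}).\tag{B.7}$$

To include $q=6$, we add a logarithmic correction. Let $H$ be a smooth vector field with $H(x)=x/(|x|^2\log|x|)$ for $|x|\ge2$. Put $\delta_1=\delta+\langle H(Z(s))e_s\rangle$. Averaging over a second draw $s'$, we have
$$\int(\delta-ve_0)e_s=z-v+\langle\Delta_{s'}\rangle+\frac\iota r\Big(-k+\frac{|u|-\langle|u-u'|\rangle}2\Big)+O_*(r^{-2}).$$
Further, $H(Z(s))=H(z)+O_*(r^{-3})$ and $H(z)=H(v)+O_*(r^{-2})$. Apply Stein's lemma to $H(z)\cdot(z-v)$, and Lemma 3.1(a) to the other terms. The risk of $\delta_1$ minus that of $\delta$ is then
$$2\operatorname{div}H(v)-\frac{2k}r\,\iota\cdot H(v)+|H(v)|^2+O(r^{-5/2})=-\frac1{r^2\log^2r}+O(r^{-5/2}).$$
Hence, for all large $r$,
$$\mathrm E\|\delta_1-ve_0\|^2\le q+2-\frac1{2r^2\log^2r}.\tag{B.8}$$
Computing $\delta_1$ on an enlarged window gives the upper bound in Theorem 4.2(iv).

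We next cover all break sizes on a short window. Compute $\delta_1$ on $[-2,2]$. Let $\delta_2=Z(0)e_0$ if $|Z(0)|\le t$, and let $\delta_2=\delta_1$ otherwise.

First let $s_0=0$. Then $\delta_1-ze_0=v\langle e_s-e_0\rangle+O_*(1/r)$, and its component along $e_0$ is $O_*(1/r)$. By (B.6),
$$\|\delta_1-ve_0\|^2-|z-v|^2=X+O_*(r^{-1/2}),\qquad X=\|\langle g_u\rangle_\infty\|^2.$$
The variable $X$ is independent of $z$ and has mean two. The remainder exceeds one in absolute value with probability $O(r^{-\infty})$. So the expectation of the left side on $\{|z|\le t\}$ is at least $-O(r^{-\infty})$, uniformly in $t$. By (B.8), there is $r_2$, independent of $t$, such that $\delta_2$ has risk below $q+2$ for $r\ge r_2$. Fix $t$ so large that its risk is at most $q+1$ for $r\le r_2$.

Now let $|s_0|\le1$. The probability that $|Z(0)|\le t$ is exponentially small in $r^2$. Hence (B.8) gives a risk below $q+2$ for all $r$ larger than some $r_3$. On the compact set $\{r\le r_3,|s_0|\le1\}$ the risk is continuous, and it is below $q+2$ where $s_0=0$. It is therefore below $q+2$ for all $v$ and all $s_0$ in a neighborhood of zero. Thus $R(q,L)\le2q+2$ for some $L>0$.

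### B.3. Lower bounds

**Lemma B.2.** Let $q\ge1$ and $L>0$. Let $F\in C_c^\infty(\mathbb R^q\setminus\{0\})$ satisfy $\int F^2=1$. Take $v=tx$, where $x$ has density $F^2$. Independently, give $s_0$ the nonconstant density $h$ of Lemma 3.2. As $t\to\infty$, the Bayes risk is at least
$$q+2+t^{-2}\Big\{(2q+4)\int\frac{F^2}{|x|^2}-4\int|\nabla F|^2+o(1)\Big\}.$$

**Proof.** Expectations now include the prior. Let $s$ be a posterior draw and $u=r^2(s-s_0)$. Given the data, $s$ and $s_0$ are independent and identically distributed.

Some estimator of $s_0$ has mean squared error $O(t^{-4})$. To see this, append two coordinates of pure noise, enlarge $I$ if necessary, and apply Lemma B.1. The posterior mean does at least as well, so $u$ is bounded in $L^2$.

For the present prior, $M(y)e^{-|y|^2/2}$ is proportional to $F_t(y/t)$, where $F_t$ is the convolution of $F^2$ with $\mathcal N(0,t^{-2}I)$. The functions $F_t$ and their first two derivatives converge uniformly to those of $F^2$. At every $x$ with $F(x)\ne0$, the function $b(y)-y$ is thus $O(1/t)$ near $v$, with derivative $O(1/t^2)$.

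Hence (B.6) holds locally uniformly with errors $o_P(1)$, and $r(b_s-b_{s_0})$ has the same limit as $r\Delta_s$. Together with the tightness of $u$, this shows that the posterior law of $u$ approaches $\langle\cdot\rangle_\infty$ in total variation, in probability.

Average Lemma 3.2 over the prior. The boundary terms vanish. By exchangeability,
$$t^2\,\mathrm E\Big[(s-s_0)\frac{h'}h(s)\Big]=-\mathrm E\Big[\frac u{|x|^2}\frac{h'}h(s_0)\Big]\longrightarrow0.$$
Indeed, $(h'/h)(s_0)$ has a fixed square integrable law, so the integrand is uniformly integrable. The limit of $u$ is symmetric and independent of $(x,s_0)$.

Since $b_{s_0}=\mathrm E[v\mid Z,s_0]$, the remaining term splits as
$$\mathrm E\|\langle b_s\varphi_s\rangle-v\varphi_{s_0}\|^2=\mathrm E|v-b_{s_0}|^2+\tfrac12\mathrm E\|b_s\varphi_s-b_{s_0}\varphi_{s_0}\|^2.$$
By Brown's identity [3], the first summand is $q$ minus the Fisher information of the marginal law of $Z(s_0)$. Convolution decreases Fisher information, so this summand is at least $q-4t^{-2}\int|\nabla F|^2$.

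By Fatou's lemma and Lemma 3.1, the lower limit of $t^2$ times the second summand is at least
$$\tfrac12\,\mathrm E|x|^{-2}\;\mathrm E\langle\Lambda^2+|\mathbf W^\perp|^2+u^2/4\rangle_\infty=(2q+4)\,\mathrm E|x|^{-2}.\qquad\square$$

**Lemma B.3.** Fix $a>0$, and put $c(a)=\{a-\log(1+a)\}/2$. Suppose that the allowed dates include $\ell\to\infty$ points at mutual distances at least $d\to\infty$, and that $\limsup qc(a)/\log\ell<1$. Then some prior on these dates has Bayes risk at least $(1-o(1))aq$.

**Proof.** Choose the index $J$ of the date uniformly, and take $v\sim\mathcal N(0,aI_q)$. Let $(v',J')$ be a posterior draw. The Bayes risk is
$$\mathrm E|v|^2-\mathrm E[v\cdot v'K(s_J-s_{J'})]\ge aq\big\{1-e^{-d/2}-\sqrt{3\mathrm P(J=J')}\big\}.$$

Let $G_j$ be the likelihood ratio of $\{J=j\}$ against pure noise, and let $\bar G$ be the average of the $G_j$. Under the mixture, $\mathrm P(\bar G\le\varepsilon)\le\varepsilon$. Hence
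$$\mathrm P(J=J')=\mathrm E\frac{G_J}{\ell\bar G}\le\varepsilon+\mathrm E\min\Big(1,\frac{G_J}{\ell\varepsilon}\Big).$$
The variable $\log G_J$ has the law of $\{a\chi_q^2-q\log(1+a)\}/2$. Its mean is $qc(a)$ and its variance is $O(\log\ell)$. Thus $G_J/\ell\to0$ in probability, and $\mathrm P(J=J')\to0$. $\square$

**End of the proof of Theorem 4.2.** Lemma B.2 gives $R(q,L)\ge2q+2$. The sharp Hardy inequality states that
$$\inf_{0\ne F\in C_c^\infty(\mathbb R^q\setminus\{0\})}\frac{4\int|\nabla F|^2}{\int F^2/|x|^2}=(q-2)^2.$$
For $q\le5$, this is less than $2q+4$, so $R(q,L)>2q+2$. The priors of Lemma B.2 are supported on $\{r\ge r_1\}$ for large $t$. With Section B.2, this proves (ii) and (iv).

Next, apply Lemma B.3 with $d=\log L$ and $\ell=\lfloor L/(d+2)\rfloor$, so that $\log\ell\sim\log L$. For fixed $q$, the choice $a=4$ shows that $L^*(q)<\infty$.

Finally, let $L=e^{(c_*+\eta)q}$ and $q\to\infty$. Since $c(1)=c_*$, we can choose $a>1$ with $c(a)<c_*+\eta$. The Bayes risk then exceeds $q+2$ for large $q$. With Section B.1, this proves (iii). $\square$

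**Proof of Corollary 4.1.** Interpolate the points $Y(t/T)=T^{-1/2}\sum_{i\le t}y_i$ by independent Brownian bridges. This gives (2.2), with $f(x)=\sqrt T\mu_{\lceil Tx\rceil}$ and $L=2\log(T-1)$. Averaging $\hat f^H/\sqrt T$ over each cell and over the bridges does not increase the risk. So (i) follows from Theorems 4.2(iii) and 4.1(ii).

Consecutive logits of the dates $t/T$ differ by less than two. Lemma B.3 therefore applies with the same $d$ and $\ell$ as above. Under the assumption of (ii), we may take some fixed $a>1$ along subsequences where $q\to\infty$, and any $a$ along subsequences where $q$ is bounded. This proves (ii). $\square$

## Appendix C. Proof of Theorem 4.1

Constants $C,c$ depend only on $m$, and $p=(m+1)q$.

**Lemma C.1.** Let $\nu=P_\tau\nu$ have jumps $\beta_j$, and put $r=\min_j\|Q_{\tau j}\nu\|$. Suppose that a partition $\tau'$ with at most $m$ dates satisfies $\|\nu-P_{\tau'}\nu\|<r/2$. Then $\tau'$ has exactly $m$ dates, and
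$$\sum_j|\beta_j|^2|\tau_j'-\tau_j|\le2\|\nu-P_{\tau'}\nu\|^2.$$

**Proof.** Regard sequences as step functions on $(0,T]$. Let $T_j$ be the segment lengths, and let $n_j=T_j\wedge T_{j+1}$. Then
$$r^2\le\|Q_{\tau j}\nu\|^2=|\beta_j|^2\frac{T_jT_{j+1}}{T_j+T_{j+1}}\le n_j|\beta_j|^2.$$
The open intervals of length $n_j$ centered at $\tau_j$ are disjoint. If one of them contains no date of $\tau'$, the squared error on it is at least $n_j|\beta_j|^2/4\ge r^2/4$. So each contains exactly one date.

With $x_j=|\tau_j'-\tau_j|$, the fit is then constant on $(\tau_j-x_j,\tau_j+x_j)$. Its squared error there is at least $|\beta_j|^2x_j/2$. $\square$

### C.1. The upper bound

Fix a partition $\tau^0$ with $m$ dates that fits $\mu$ exactly, and abbreviate the index $\tau^0$ to $0$. Define $\beta_j$, $n_j$ and $r$ from $(\mu,\tau^0)$ as above. Lemma C.1 gives $r^2/4\le\Delta(\mu)\le r^2$.

Put $z=P_0y$, $V=y-z$ and $d_\tau=\|\mu-P_\tau\mu\|$. Write $\langle\cdot\rangle$ for the average with weights $w_\tau$. We choose a large constant $K_0$, then a small $\gamma$, and finally $C_m$.

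**Step 1: preliminary bounds.** Let $X$ be the maximum, over all $\tau$, $j$ and all intervals $J$ of dates, of the absolute values of
$$\|P_\tau\xi\|-\sqrt p,\quad\|Q_{\tau j}\xi\|-\sqrt q,\quad\frac{|\sum_J\xi_t|}{\sqrt{|J|}}-\sqrt q,\quad\frac{\xi\cdot Q_{\tau j}\mu}{\|Q_{\tau j}\mu\|},\quad\frac{\xi\cdot(\mu-P_\tau\mu)}{d_\tau},$$
with $0/0=0$. Gaussian concentration gives $\mathrm P(X>x)\le CT^{m+1}e^{-cx^2}$. Comparing $w_\tau$ with $w_0$, we obtain
$$w_\tau\le\exp\{-d_\tau^2/4+C(X^2+\sqrt qX)\}.$$
In particular, $\langle d_\tau^2\rangle\le C(q+X^2)$. Note also that $\|S_\tau\|\le\sqrt q/2$.

Let $\mathcal G=\{X\le\gamma\sqrt q\}$. Call a quantity *negligible* if it is at most $e^{-c'q}$, where $c'>0$ depends on $m$ and $\gamma$. For large $C_m$, the expectation $\mathrm E[q+X^2;\mathcal G^c]$ is negligible. On $\mathcal G$, so is
$$\sum_{\tau:\,d_\tau^2>C_1\gamma q}w_\tau(q+d_\tau^2),$$
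for a suitable $C_1=C_1(m)$. In all quadratic expressions below, we may therefore discard $\mathcal G^c$ and any of these partitions. We take $C_1\gamma\le1$.

The map $F(x)=x/(q+\|x\|^2)$ has $\|F(x)\|^2\le(q+\|x\|^2)^{-1}$, and its derivative has norm at most $(q+\|x\|^2)^{-1}$. On $\mathbb R^q$, its divergence is at least $(q-2)/(q+\|x\|^2)$. Stein's unbiased risk estimate and Jensen's inequality give
$$\mathrm E\|z-S_0-\mu\|^2\le p-\frac{q(q-4)}{m(2q+r^2)}.\tag{C.1}$$

**Step 2: the case $r^2\le K_0q$.** On $\mathcal G$, we have $\xi\cdot Q_{\tau j}y\ge q-4\gamma q-\gamma\sqrt q\,\|Q_{\tau j}y\|$. Hence
$$\|P_\tau y-S_\tau-\mu\|^2\le d_\tau^2+p+C\gamma q-\frac{q^2}m\sum_j\frac1{q+\|Q_{\tau j}y\|^2}.$$
If $d_\tau^2\le C_1\gamma q$, then $P_\tau y$ is within $C\sqrt{K_0q}$ of $\Theta_{m-1}$. By Lemma C.1, some $j$ has $\|Q_{\tau j}y\|^2\le CK_0q$. For small $\gamma$, convexity of the loss now bounds the risk by $p-cq/K_0$, which suffices.

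**Step 3: the case $r^2>8Tq$.** Here $|\beta_j|^2>8q$ for every $j$. Lemma C.1 gives $d_\tau^2>q$ for all $\tau\ne\tau^0$. The risk is thus bounded by (C.1) plus a negligible term.

**Step 4: local expansion when $K_0q<r^2\le8Tq$.** Put $\varepsilon=q/r^2$. For large $C_m$, negligible terms are at most $\varepsilon$. Let $x_j=|\tau_j-\tau_j^0|$. By Lemma C.1, we may restrict and renormalize the weights to the deterministic box
$$\mathcal B=\{\tau:x_j\le2q/|\beta_j|^2\text{ for all }j\}.$$
We work on $\mathcal G$, with $\tau\in\mathcal B$. The jumps $\hat\beta_j$ of $z$ satisfy $|\beta_j|/2\le|\hat\beta_j|\le2|\beta_j|$.

Let $z_\tau$ have the levels of $z$ and the dates $\tau$. Define
$$g_\tau=z_\tau-z,\qquad D_\tau=\|g_\tau\|^2=\sum_j|\hat\beta_j|^2x_j,\qquad U_\tau=P_\tau(V-g_\tau).$$
Since $y-z_\tau=V-g_\tau$, we have
$$P_\tau y=z+g_\tau+U_\tau,\qquad w_\tau\propto\exp(V\cdot g_\tau-D_\tau/2+\|U_\tau\|^2/2).\tag{C.2}$$

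Put $\lambda=\max_jx_j/n_j$. Then $\lambda\le2\varepsilon$ and $\lambda\le CD_\tau/r^2$. The sum of $V$ over each true segment is zero. Between $\tau_j$ and $\tau_j^0$, the sums of $V$ and of $g_\tau$ have norm at most $C\sqrt{qx_j}$. Hence
$$\|U_\tau\|^2+\|P_0g_\tau\|^2\le Cq\lambda\le C\varepsilon D_\tau.\tag{C.3}$$
Moving the dates of $U_\tau$ back to $\tau^0$ shows that
$$\|(I-P_0)U_\tau\|^2\le C\lambda\|U_\tau\|^2\le C\varepsilon^2D_\tau.\tag{C.4}$$

The sequence $Q_{0j}z$ equals $-\hat\beta_jT_{j+1}/(T_j+T_{j+1})$ on segment $j$, equals $\hat\beta_jT_j/(T_j+T_{j+1})$ on segment $j+1$, and vanishes elsewhere. The same formula, with the segments of $\tau$, gives $Q_{\tau j}z_\tau$. Each endpoint moves by at most a fraction $\lambda$ of the adjacent segments. With (C.3), this gives
$$\|Q_{\tau j}y-Q_{0j}y\|\le C\sqrt\lambda\,\|Q_{0j}y\|.$$
Since $\|Q_{0j}y\|\ge r/2$ and $\lambda$ is small, the bounds on $F$ yield
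$$\|S_0\|\le Cq/r,\qquad\|S_\tau-S_0\|\le C\varepsilon\sqrt{D_\tau}.\tag{C.5}$$

**Step 5: the cost of the dates.** We claim that
$$\mathrm E[\langle D_\tau\rangle;\mathcal G]\le C,\qquad\mathrm E[\|\langle g_\tau\rangle\|^2;\mathcal G]\le2m+C\varepsilon.\tag{C.6}$$
For $t\in[0,1]$, let $\langle\cdot\rangle_t$ be the average on $\mathcal B$ obtained by multiplying $\|U_\tau\|^2$ by $t$ in (C.2). Let
$$\Xi=1+\max_{\mathcal B}(|V\cdot g_\tau|-D_\tau/8).$$
For large $K_0$, the exponent in (C.2) lies between $-\Xi-D_\tau$ and $\Xi-D_\tau/4$, for every $t$. The number of points of $\mathcal B$ with $D_\tau\le x$ is at most $C(1+x)^m$ times the number with $D_\tau\le1$. Hence $\{D_\tau>x\}$ has mass at most $Ce^{2\Xi-x/8}$, and $\langle D_\tau^2\rangle_t\le C\Xi^2$. Differentiating in $t$ and using (C.3), we obtain
$$\langle D_\tau\rangle\le C\Xi,\qquad\|\langle g_\tau\rangle\|^2\le\|\langle g_\tau\rangle_{t=0}\|^2+C\varepsilon\Xi^2.\tag{C.7}$$

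Condition on $z$, which is independent of $V$, and suppose that $|\hat\beta_j|\ge|\beta_j|/2$ for all $j$. In the true segment $i$, the right sides of (C.7) involve $V_t$ in at most two directions and at $\ell\le4\varepsilon T_i$ dates. In each of two orthogonal directions, these variables have covariance $I_\ell-\mathbf 1\mathbf 1'/T_i$. Their density is therefore at most $(1-\ell/T_i)^{-1/2}$ times the standard normal density. At the cost of a factor $1+C\varepsilon$, we may thus replace $V$ by white noise when taking expectations of these right sides.

After this replacement, $V\cdot g_\tau-D_\tau/2$ is a sum of $m$ independent copies of $\Lambda$, evaluated at $u_j=|\hat\beta_j|^2(\tau_j-\tau_j^0)$. In particular, $\mathrm E\Xi^2\le C$. The box contains all grid points with $|u_j|\le q/2$. By (A.1) and Lemma 3.1(c), $\mathrm E\|\langle g_\tau\rangle_{t=0}\|^2$ is at most $2m$ plus a negligible term. This proves (C.6).

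**Step 6: conclusion.** By (C.2) and (C.4)–(C.6),
$$\mathrm E\|(I-P_0)\hat\mu^s\|^2\le2m+C\varepsilon.$$

For the other component, write
$$P_0\hat\mu^s-\mu=(z-S_0-\mu)+A_1-A_2,\qquad A_1=\langle P_0P_\tau y-z\rangle,\quad A_2=P_0\langle S_\tau-S_0\rangle,$$
using the original weights. Steps 4 and 5 give $\mathrm E\|A_1\|^2\le C\varepsilon$ and $\mathrm E\|A_2\|^2\le C\varepsilon^2$. Stein's lemma in $z$ gives
$$\begin{aligned}\mathrm E(z-\mu)\cdot A_1&=\mathrm E\big[\langle\operatorname{tr}P_0P_\tau\rangle-p+\operatorname{tr}\operatorname{Var}(P_0P_\tau y)\big]\\&\le\mathrm E\langle\|P_0P_\tau y-z\|^2\rangle\le C\varepsilon.\end{aligned}$$
By the Cauchy–Schwarz inequality, the remaining cross terms are at most $C(q\sqrt\varepsilon/r+\sqrt q\,\varepsilon)\le Cq^{3/2}/r^2$. With (C.1), we obtain
$$\mathrm E\|\hat\mu^s-\mu\|^2\le p+2m-\frac{q(q-4)}{m(2q+r^2)}+\frac{Cq^{3/2}}{r^2}.$$
Since $q\ge C_m\log2$ is large, part (i) follows. $\square$

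### C.2. The lower bound

As $q^2=o(T)$, we can choose $\omega^2$ and an integer $\ell$ such that
$$q/T\ll\omega^2\ll1/q,\qquad1/(q\omega^2)\ll\ell\ll T/q.$$
Give the $m+1$ levels independent $\mathcal N(0,\omega^2I_q)$ priors. Independently, let $\tau_j$ be uniform on a window of $\ell$ dates around $jT/(m+1)$. We bound the Bayes risk separately outside and inside these windows.

For the loss outside the windows, reveal the dates. Each coordinate of level $i$ then has posterior variance $1/(T_i+\omega^{-2})$. This part of the risk is at least
$$q\,\mathrm E\sum_{i=1}^{m+1}\frac{T_i-2\ell}{T_i+\omega^{-2}}=p-o(1).$$

For the loss inside window $j$, reveal the levels and the other dates. The loss of the posterior mean is then $\|\langle g_u\rangle\|^2$, computed on a finite grid of mesh $|\beta_j|^2$. In probability, the mesh tends to zero and both ends of the grid tend to infinity. Along any such sequence of grids, convergence of Riemann sums and (A.1) give $\langle g_u\rangle\to\langle g_u\rangle_\infty$ almost surely. By Fatou's lemma and Lemma 3.1(a), each window contributes at least $2-o(1)$. Adding the contributions proves (ii). $\square$
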